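# A Short Proof of the Learning Rate of Online SVM Classification With Markov Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of the learning rate stated by Xu *et al.* for online support vector machine (SVM) classification with uniformly ergodic Markov chain (u.e.M.c.) samples. The proof uses one fixed comparison function, one telescoping sum and geometric series. It keeps the exponent and the whole parameter range, loses no logarithm, and gives explicit constants. The printed theorem omits an approximation hypothesis and is false without one. We prove its rate under the hypothesis invoked in its original proof, and we prove a bound with an added regularization error for all distributions. Two examples show that these qualifications are necessary.**

***Index Terms*— Hinge loss, learning rate, Markov sampling, online support vector machine (SVM), uniform ergodicity.**

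## I. Introduction

Online SVM classification replaces a large quadratic program by one subgradient step per observation. It is therefore well suited to data that arrive in sequence, and such data are seldom independent.

The theory was first developed for independent samples. Ying and Zhou [2] analyzed the algorithm with a fixed regularization parameter. Ye and Zhou [3] let the parameter decrease during the run, and Hu and Zhou [4] allowed nonidentical distributions. Smale and Zhou [5] studied online regression with Markov sampling. For mixing data, Duchi *et al.* [6], Agarwal and Duchi [7] and recently Fort *et al.* [8] bounded the risk of averaged iterates. They condition on the distant past, with a lag that is logarithmic under geometric mixing. Biyikoglu and Srikant [9] gave a bound without a lag for averaged Markovian mirror descent.

Xu *et al.* [1, Th. 1] stated a polynomial rate for the excess misclassification error of the last iterate with u.e.M.c. samples. Their argument follows [2]–[4] and tracks a regularized minimizer that moves at every step. Our proof rests on three observations. First, the target need not move, because the final regularized minimizer serves for the whole second half of the run. Second, the dependence between the iterate and the next sample can be bounded one increment at a time. Third, changing the sign of a confident prediction requires a deviation of constant size, so a mean square bound controls the misclassification error directly.

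The statement in [1] also needs a correction, since no rate can hold for all kernels and distributions. On the scale of approximation assumptions used in [1], we prove the stated rate in every case in which it is true, and we give counterexamples in the remaining cases.

Section II fixes the setting. Section III states the bounds and compares the proof with earlier ones. Section IV gives the counterexamples, and Section V concludes. The bounds are proved in Appendixes A and B.

## II. Preliminaries

### A. Online SVM Classification Algorithm

Let $\mathcal X$ be a compact metric space and $\mathcal Z=\mathcal X\times\{-1,1\}$. Let $K$ be a Mercer kernel on $\mathcal X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|)$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$, so that $f(x)=\langle f,K_x\rangle$ and $\|f\|_\infty\le\kappa\|f\|$. For $z=(x,y)$, the hinge loss $\ell(f,z)=(1-yf(x))_+$ satisfies

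$$\ell(0,z)=1,\qquad |\ell(f,z)-\ell(g,z)|\le\kappa\|f-g\|.\tag{1}$$

*Definition 1:* Given samples $z_t=(x_t,y_t)$, the online SVM starts at $f_1=0$ and sets

$$f_{t+1}=f_t-\eta_t(s_t+\lambda_tf_t),\qquad s_t=-y_tK_{x_t}\mathbf 1\{y_tf_t(x_t)\le1\}.\tag{2}$$

Its output is $\operatorname{sgn}(f_{T+1})$, where $\operatorname{sgn}(0)=1$.

Throughout, $\eta_1,\lambda_1>0$ and

$$\lambda_t=\lambda_1t^{-\gamma},\quad \eta_t=\eta_1t^{-\alpha},\quad \eta_1\lambda_1\le1,\quad 0<\gamma<\alpha<1-\tfrac32\gamma.\tag{3}$$

This covers all parameters allowed in [1], where the stronger condition $\eta_1\le1/(4\kappa^2+2+\lambda_1)$ is imposed. The exponent in [1] is

$$\hat\theta=\min\{2-3\gamma-2\alpha,\ \alpha-\gamma,\ 2-2\gamma\}>0.$$

### B. Uniformly Ergodic Markov Chains

*Definition 2:* A Markov chain $\{z_t\}$ with $n$-step transition law $P^n(\cdot|z)$ and stationary distribution $\Pi$ is a u.e.M.c. if there are $\gamma_0<\infty$ and $0<\alpha_0<1$ such that

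$$\sup_A|P^n(A|z)-\Pi(A)|\le\gamma_0\alpha_0^n\qquad(z\in\mathcal Z,\ n\ge1).\tag{4}$$

The law of $z_1$ is arbitrary. We may take $\gamma_0\ge1$, so that (4) also holds for $n=0$. Put

$$\tau=\gamma_0\sum_{n\ge0}(n+1)\alpha_0^n=\frac{\gamma_0}{(1-\alpha_0)^2}\ge1.$$

## III. Estimating Misclassification Error

Let $\mathcal R(h)=\Pi\{h(x)\ne y\}$ and $\mathcal E(f)=\int\ell(f,z)\,d\Pi$. Let $f_\Pi(x)$ be the conditional mean of $y$ given $x$, and let $f_c=\operatorname{sgn}(f_\Pi)$ be the Bayes rule. The quantity to be bounded is

$$Q_T=E\big[\mathcal R(\operatorname{sgn}(f_{T+1}))-\mathcal R(f_c)\big].$$

Let $\Pi_X$ be the marginal of $\Pi$ on $\mathcal X$. The measure $d\nu=|f_\Pi|\,d\Pi_X$ has mass at most one and satisfies the classical relations (cf. [10])

$$\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)=\nu\{\operatorname{sgn}f\ne f_c\},\qquad \int(1-f_cf)_+\,d\nu\le\mathcal E(f)-\mathcal E(f_c).\tag{5}$$

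To check them, fix $x$ and put $r=|f_\Pi(x)|$ and $u=f_c(x)f(x)$. The label equals $f_c(x)$ with probability $(1+r)/2$, which gives the first relation. The conditional hinge risk of $f$ is

$$r(1-u)_++\tfrac{1-r}2\big[(1-u)_++(1+u)_+\big]\ge r(1-u)_++1-r,$$

and that of $f_c$ is $1-r$. This gives the second.

*Definition 3:* For $\lambda>0$, let

$$F_\lambda(f)=\mathcal E(f)-\mathcal E(f_c)+\tfrac\lambda2\|f\|^2.$$

This functional is continuous and strongly convex, so it has a unique minimizer $f_\lambda\in\mathcal H_K$. The regularization error is $\mathcal D(\lambda)=F_\lambda(f_\lambda)\in[0,1]$.

The factor $\lambda/2$ matches (2) and the proofs in [1], although [1, eq. (10)] prints $\lambda$. The approximation assumption [1, eq. (12)] is

$$\mathcal D(\lambda)\le\mathcal D_0\lambda^\beta\quad\text{for all }\lambda>0,\tag{6}$$

where $0\le\beta\le1$. Theorem 1 of [1] asserts that

$$Q_T\le CT^{-\hat\theta},\tag{7}$$

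with $C$ depending only on the loss and on $\eta_1,\lambda_1,\kappa,\alpha,\gamma,\gamma_0,\alpha_0$. That statement does not mention $\beta$, but the last step of its proof takes $\mathcal D_0=\beta=1$.

We begin with the mean square estimate, which needs no approximation assumption.

**Proposition 1:** Let $\{z_t\}$ be a u.e.M.c. and let $\{f_t\}$ be given by (2) and (3). For every $T\ge1$,

$$E\|f_{T+1}-f_{\lambda_T}\|^2\le C_0T^{-\hat\theta},\qquad C_0=\frac{64\kappa^2\tau}{\lambda_1^2}+\frac{16}{\eta_1^2\lambda_1^3}+\frac{1536\kappa^2}{\eta_1^4\lambda_1^6}.$$

The proof is in Appendix A. The same exponent then passes to the misclassification error.

**Theorem 1:** In the setting of Proposition 1, put $C=4\kappa^2C_0$.

1) For every $T\ge1$,
$$Q_T\le CT^{-\hat\theta}+2\mathcal D(\lambda_T).$$

2) Suppose that (6) holds with $\beta=1$. Then there is $\lambda_*>0$, depending only on $K$ and $\Pi$, such that
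$$Q_T\le CT^{-\hat\theta}\qquad\text{whenever }\lambda_T\le\lambda_*.$$
The same bound holds for every $T\ge1$ if $C$ is replaced by $\max\{C,(\lambda_1/\lambda_*)^{\hat\theta/\gamma}\}$.

The proof is in Appendix B. Substituting (6) into part 1 gives the following rate.

**Proposition 2:** In the same setting, (6) implies

$$Q_T\le(C+2\mathcal D_0\lambda_1^\beta)\,T^{-\min\{\hat\theta,\gamma\beta\}}\qquad(T\ge1).$$

For instance, take $\gamma=1/4$ and $\alpha=1/2-\epsilon$ with $0<\epsilon<1/4$. Then the rate $T^{-(1/4-\epsilon)}$ of [1, Prop. 2] holds as soon as $\beta\ge1-4\epsilon$.

*Remark 1 (comparison of proofs):* The route of [4], adopted in [1], bounds the drift $\|f_{\lambda_t}-f_{\lambda_{t-1}}\|$ and absorbs it by a Young inequality with a tuned fractional exponent. It then solves a variable-coefficient recursion using a separate lemma on exponential sums. Our proof needs none of these steps. With a fixed target, we complete a square and obtain a recursion with a constant contraction factor. For the dependence, we need no lag, blocking or martingale decomposition.

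The proof also repairs two steps of [1], apart from the omission of $\mathcal D(\lambda_T)$.

- Proposition 1 there conditions on $z_1,\dots,z_{t-1}$ but uses the $t$-step bound in (4), although the conditional law of $z_t$ is a one-step law. Lemma 2 below handles this dependence.
- The final step there applies [1, eq. (13)], which is linear in the norm, to a bound on the squared norm. This yields only the exponent $\hat\theta/2$. Inequality (15) below retains $\hat\theta$.

*Remark 2 (sources of the ideas):* Lemma 1 and the one-step inequality (12) are standard [2], and fixed comparison functions are customary in regret analysis. Inequality (11), and its use together with the slow movement of the iterates, come from [6], [7]. Summing it over all increments is an elementary counterpart of the Poisson equation method [11]. Turning uniform closeness into agreement of signs is the mechanism behind the fast rates of [12]. It was applied to stochastic gradient methods in [13], [14], and a related approach to batch SVMs is in [15]. Convergence of $f_\lambda$ when $\mathcal D(\lambda)=O(\lambda)$ is also classical [16, Ch. 5]. We prove each of these facts in the form needed.

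## IV. Necessity of the Qualifications

Both examples use independent samples from $\Pi$, which satisfy (4) with $\gamma_0=1$ and $\alpha_0=1/2$. The parameters may be any that [1] allows. The examples are not used in the proofs.

### A. The Unqualified Statement

Let $x$ be uniform on $\mathcal X=\{-1,1\}$, let $y=x$, and let $K\equiv1$. Every $f\in\mathcal H_K$ is constant, so $Q_T=1/2$ for all $T$. Hence (7) fails, although (6) holds with $\beta=0$.

### B. Positive Approximation Exponents

Fix $0<\beta\le1$, and let $S\subset(0,1]$ be one of the two sets specified below. Take orthonormal vectors $e_0$ and $e_\sigma$, $\sigma\in S$. Let $\mathcal X$ consist of the points

$$a=2e_0,\qquad b_\sigma=a+2\sigma^{(1-\beta)/2}e_\sigma,$$

and let $K$ be the inner product. Give $(b_\sigma,-1)$ mass $\sigma^\beta/8$. The total $p$ of these masses will be at most $1/4$. Give $(a,+1)$ mass $1-p$.

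In the coordinates $u=f(a)$ and $w_\sigma=f(a)-f(b_\sigma)$,

$$F_\lambda(f)=(1-p)(1-u)_++\frac\lambda8u^2+\frac18\sum_{\sigma\in S}\Big[\sigma^\beta(1+u-w_\sigma)_++\lambda\sigma^{\beta-1}w_\sigma^2\Big].$$

Taking $u=1$ and $w_\sigma=2\cdot\mathbf 1\{\sigma>\lambda\}$ gives

$$\mathcal D(\lambda)\le\frac\lambda8+\frac14\sum_{\sigma\le\lambda}\sigma^\beta+\frac\lambda2\sum_{\sigma>\lambda}\sigma^{\beta-1}.\tag{8}$$

Let $\lambda\le1$. For $u<1$, the slope of $F_\lambda$ in $u$ is at most $-1+2p+\lambda/4<0$. For $w_\sigma>\sigma/(2\lambda)$, its slope in $w_\sigma$ is positive. Thus $f_\lambda(b_\sigma)\ge1/2$ whenever $\sigma\le\lambda$. Any $f$ that classifies such a point $b_\sigma$ correctly has $4\kappa^2\|f-f_\lambda\|^2>1$. Proposition 1 and Markov's inequality now give

$$Q_T\ge\tfrac18\sigma^\beta\big(1-CT^{-\hat\theta}\big)\qquad(\sigma\in S,\ \sigma\le\lambda_T\le1).\tag{9}$$

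*Case $\beta<1$:* Take $S=\{2^{-n}:n\ge n_0\}$, with $n_0$ large enough that $p\le1/4$. The space $\mathcal X$ is compact because $b_\sigma\to a$ as $\sigma\to0$. The sums in (8) are geometric and $\mathcal D\le1$, so (6) holds for some $\mathcal D_0$. Choosing $\sigma\in(\lambda_T/2,\lambda_T]$ in (9) gives $Q_T\ge\lambda_T^\beta/32$ for all large $T$. If $\hat\theta>\gamma\beta$, this single distribution violates (7) for every constant.

*Case $\beta=1$:* For each large $T$, take $S=\{\lambda_T\}$. Then $\kappa^2=8$, and (8) gives (6) with $\mathcal D_0=1$. By (9), $Q_T\ge\lambda_T/16$. If $\hat\theta>\gamma$, the dependence on $\Pi$ in part 2 of Theorem 1 is therefore unavoidable.

The status of (7) under assumption (6) is thus completely determined.

| Regime | Status of (7) |
|---|---|
| $\hat\theta\le\gamma\beta$ | True for all $T$, with the constant of Proposition 2 |
| $\hat\theta>\gamma\beta$, $\beta=1$ | True, but the starting time or the constant must depend on $\Pi$ |
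| $\hat\theta>\gamma\beta$, $\beta<1$ | False, and the exponent $\gamma\beta$ of Proposition 2 is optimal |

## V. Conclusion

The rate of Xu *et al.* follows from a fixed comparison function, a telescoping bound on the sampling bias and a margin argument, wherever assumption (6) permits that rate. The chain enters only through the sum $\tau$. The same proof therefore covers any process for which the law of $z_{j+n}$ given $z_1,\dots,z_j$ is within $\phi(n)$ of $\Pi$ in total variation, with $\sum_n(n+1)\phi(n)<\infty$. We have not treated sampling rules that depend on the current iterate, such as [1, Algorithm 1], and we do not claim that $\hat\theta$ is optimal for a fixed distribution with $\beta=1$.

## Appendix A

This appendix proves Proposition 1, starting with two lemmas.

**Lemma 1:** For all $t\ge1$, we have $\|f_t\|\le\kappa/\lambda_t$ and $\|f_{t+1}-f_t\|\le2\kappa\eta_t$. For all $\lambda>0$ and $f\in\mathcal H_K$,

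$$F_\lambda(f)-F_\lambda(f_\lambda)\ge\tfrac\lambda2\|f-f_\lambda\|^2.\tag{10}$$

Moreover, $\lambda\|f_\lambda\|^2\le1$ and $\|f_\lambda\|\le\kappa/\lambda$.

*Proof:* Since $\|s_t\|\le\kappa$ and $\eta_t\lambda_t\le1$, induction gives

$$\|f_{t+1}\|\le(1-\eta_t\lambda_t)\kappa/\lambda_t+\eta_t\kappa=\kappa/\lambda_t\le\kappa/\lambda_{t+1}.$$

The bound on the increment then follows from (2). Inequality (10) is the $\lambda$-strong convexity of $F_\lambda$ at its minimizer. Taking $f=0$ in it and using (1), we get

$$\lambda\|f_\lambda\|^2\le\mathcal E(0)-\mathcal E(f_\lambda)\le\min\{1,\kappa\|f_\lambda\|\}.\qquad\blacksquare$$

**Lemma 2:** Let $\Delta_t(f)=\ell(f,z_t)-\mathcal E(f)$. For $t\ge1$ and nonrandom $g\in\mathcal H_K$,

$$|E\Delta_t(f_t)|\le4\kappa^2\tau\eta_t,\qquad |E\Delta_t(g)|\le2\kappa\tau\|g\|/t.$$

*Proof:* Let $1\le j\le t$, and let $u,v$ be bounded random elements of $\mathcal H_K$ determined by $z_1,\dots,z_j$. Given these samples, $z_t$ has law $P^{t-j}(\cdot|z_j)$, and $\ell(u,\cdot)-\ell(v,\cdot)$ is a fixed function bounded by $\kappa\|u-v\|$. Hence (4) gives

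$$\big|E[\Delta_t(u)-\Delta_t(v)]\big|\le2\kappa\gamma_0\alpha_0^{t-j}\,E\|u-v\|.\tag{11}$$

Since $\Delta_t(f_1)=\Delta_t(0)=0$, we can write

$$\Delta_t(f_t)=\sum_{j=1}^{t-1}\big[\Delta_t(f_{j+1})-\Delta_t(f_j)\big].$$

Both $f_j$ and $f_{j+1}$ are determined by $z_1,\dots,z_j$, and $\eta_j\le(t/j)\eta_t\le(t-j+1)\eta_t$. By (11) and Lemma 1,

$$|E\Delta_t(f_t)|\le4\kappa^2\gamma_0\sum_{j=1}^{t-1}\alpha_0^{t-j}\eta_j\le4\kappa^2\tau\eta_t.$$

For the second bound, take $j=1$, $u=g$ and $v=0$ in (11), and note that $t\gamma_0\alpha_0^{t-1}\le\tau$. ∎

*Proof of Proposition 1:* Fix $T$ and write

$$\lambda=\lambda_T,\quad\eta=\eta_T,\quad q=\eta\lambda\in(0,1],\quad g=f_\lambda,\quad V_t=E\|f_t-g\|^2.$$

In the first two steps, $T/2\le t\le T$. Thus $\eta\le\eta_t\le2\eta$ and $1\le\lambda_t/\lambda\le T/t$.

*Step 1 (one update):* Convexity of the loss gives $\langle s_t,g-f_t\rangle\le\ell(g,z_t)-\ell(f_t,z_t)$. Also, $2\langle f_t,g-f_t\rangle=\|g\|^2-\|f_t\|^2-\|f_t-g\|^2$. Expanding $\|f_{t+1}-g\|^2$ by (2) and using Lemma 1, we obtain

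$$\begin{aligned}\|f_{t+1}-g\|^2\le{}&(1-\eta_t\lambda_t)\|f_t-g\|^2\\&+4\kappa^2\eta_t^2+2\eta_t\big[\Delta_t(g)-\Delta_t(f_t)\big]\\&+2\eta_t\big[F_{\lambda_t}(g)-F_{\lambda_t}(f_t)\big].\end{aligned}\tag{12}$$

Since $\alpha+\gamma<1$, we have $qT\ge\eta_1\lambda_1$, and so $\|g\|/t\le2\kappa/(\lambda T)\le2\kappa\eta/(\eta_1\lambda_1)$. By Lemma 2, the second line of (12) has expectation at most

$$16\kappa^2\Big(1+\frac\tau{\eta_1\lambda_1}+2\tau\Big)\eta^2\le B\eta^2,\qquad B=\frac{64\kappa^2\tau}{\eta_1\lambda_1}.$$

*Step 2 (cost of fixing the target):* Put $r=\|f_t-g\|$, so that $\|g\|^2-\|f_t\|^2\le2\|g\|r$. We have $F_{\lambda_t}=F_\lambda+\frac{\lambda_t-\lambda}2\|\cdot\|^2$. Applying (10), maximizing over $r$ and using $\lambda\|g\|^2\le1$ gives

$$F_{\lambda_t}(g)-F_{\lambda_t}(f_t)\le-\frac\lambda2r^2+(\lambda_t-\lambda)\|g\|r\le\frac12\Big(\frac{\lambda_t}\lambda-1\Big)^2\le\frac{2(T-t)^2}{T^2}.\tag{13}$$

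Therefore

$$V_{t+1}\le(1-q)V_t+B\eta^2+8\eta\,\frac{(T-t)^2}{T^2}.\tag{14}$$

*Step 3 (summation):* Iterate (14) over $t=\lceil T/2\rceil,\dots,T$. There are at least $T/2$ steps, and the initial value is at most $4\kappa^2/\lambda^2$ by Lemma 1. Since $\sum_{k\ge0}(1-q)^k=1/q$ and $\sum_{k\ge0}k^2(1-q)^k\le2/q^3$,

$$V_{T+1}\le B\frac\eta\lambda+16\omega+\frac{4\kappa^2}{\lambda^2}e^{-qT/2},\qquad \omega=\frac1{T^2\eta^2\lambda^3}=\frac{T^{-(2-3\gamma-2\alpha)}}{\eta_1^2\lambda_1^3}.$$

The first term equals $64\kappa^2\tau\lambda_1^{-2}T^{-(\alpha-\gamma)}$. The last is at most $1536\kappa^2\omega^2$, because $e^{-x}\le24/x^4$ for $x>0$. The sum is therefore at most $C_0T^{-\hat\theta}$. ∎

## Appendix B

This appendix deduces Theorem 1 from Proposition 1.

*Proof of Theorem 1:* Put $\mathcal A(\lambda)=\nu\{f_cf_\lambda\le1/2\}$.

*Step 1 (part 1):* Suppose that $\operatorname{sgn}f(x)\ne f_c(x)$ and $f_c(x)f_\lambda(x)>1/2$. Then $|f(x)-f_\lambda(x)|>1/2$, so $4\kappa^2\|f-f_\lambda\|^2>1$. Since $\nu(\mathcal X)\le1$, the first relation in (5) gives, for every $f\in\mathcal H_K$,

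$$\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le4\kappa^2\|f-f_\lambda\|^2+\mathcal A(\lambda).\tag{15}$$

By Proposition 1,

$$Q_T\le CT^{-\hat\theta}+\mathcal A(\lambda_T).\tag{16}$$

The second relation in (5) gives $\mathcal A(\lambda)\le2\mathcal D(\lambda)$, which proves part 1.

*Step 2 (part 2):* Assume that $\mathcal D(\lambda)\le\mathcal D_0\lambda$. For fixed $f$, the ratio $F_\lambda(f)/\lambda$ is nonincreasing in $\lambda$, because $\mathcal E(f)\ge\mathcal E(f_c)$. For $0<\mu<\lambda$, inequality (10) thus yields

$$\frac12\|f_\mu-f_\lambda\|^2\le\frac{F_\lambda(f_\mu)-\mathcal D(\lambda)}\lambda\le\frac{\mathcal D(\mu)}\mu-\frac{\mathcal D(\lambda)}\lambda.$$

So the bounded ratio $\mathcal D(\lambda)/\lambda$ is monotone, and it converges as $\lambda\to0$. Hence there is $\lambda_*>0$ such that $\kappa\|f_\mu-f_\lambda\|\le1/4$ whenever $\mu<\lambda\le\lambda_*$. For such $\mu$ and $\lambda$, (5) gives

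$$\mathcal A(\lambda)\le\nu\{f_cf_\mu\le3/4\}\le4\mathcal D(\mu)\le4\mathcal D_0\mu.$$

Letting $\mu\to0$ shows that $\mathcal A(\lambda)=0$. By (16), $Q_T\le CT^{-\hat\theta}$ whenever $\lambda_T\le\lambda_*$. For the remaining $T$, we have $Q_T\le1\le(\lambda_1/\lambda_*)^{\hat\theta/\gamma}T^{-\hat\theta}$. ∎
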